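# The Price of Autonomy: Model Aggregation over Wireless Networks without a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Serverless federated learning is often designed so that every client transmits on its own clock, without slots, a schedule, or any agreement with its neighbors. We determine what this autonomy costs when simultaneous transmissions interfere. Reception follows the SINR model with power control, and time is measured in units of one model transfer over an isolated link. We prove that the worst-case time needed to aggregate the models of $N$ autonomous clients in the plane is $\Theta(\log N)$. The upper bound holds for every placement, whatever its aspect ratio. The lower bound holds for all routes, access probabilities and random power levels, on a placement that a synchronized schedule serves in time $O(\log^*N)$. We then show that dividing the spectrum can replace synchronization. With $K$ bands, the time lies between $\Omega(\log^{(K)}N)$ and $O(K\log^{(K-K_0)}N)$, where $\log^{(K)}$ is the $K$-fold logarithm and $K_0$ is an absolute constant. Finally, on a single band, letting every client overhear and recode every packet saves at most a factor $O(\log\log N)$ in the worst case.

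## 1 Introduction

Sensors, vehicles and robots increasingly train shared models over device-to-device radio links. Such networks have no server, and they often have no common time reference. It is therefore attractive to let each client decide alone when to transmit. Its packets must then compete for the channel with the packets of all other clients.

DRACO, introduced by Jeong and Kountouris [1], follows this principle. Its clients act on a continuous timeline and push their updates without consulting one another, and a temporary hub periodically redistributes a reference model. The convergence analysis of [1] takes the pattern of successful receptions as given. Collisions and bandwidth allocation are listed as open directions. This leaves unanswered the question on which the design rests: *how much communication capacity does a learning network lose by giving up a schedule?*

For a single receiver, random access loses only a constant factor [8]. A spatial network is different, because it needs short and long links at the same time. A long link must reach its receiver through the interference of many short links, and raising its power silences them. A schedule separates such links in time. Autonomous clients can only choose their routes, their powers and how often they transmit.

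In this work, we answer the question for the basic operation of federated learning, which is to add the local updates and return the sum.

Firstly, we prove that autonomous aggregation on one band takes time $\Theta(\log N)$ in the worst case (Theorem 1). The optimal scheme routes partial sums along ladders of relays and makes each power depend weakly on the local density of clients. No tuning of an autonomous scheme avoids the logarithm, even with complete knowledge of the geometry.

Secondly, we determine the value of bandwidth allocation (Theorem 2). A static division of the spectrum requires no clock. Up to a fixed number of bands and the factor $K$ for sharing the spectrum, each additional band takes one more logarithm of the aggregation time, and no scheme does better.

Thirdly, we treat broadcast operation as in DRACO, where any client may use any packet that it decodes (Theorem 3). The time remains $\Omega(\log N/\log\log N)$, whatever coding is applied to the packets.

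### 1.1 Related Works

**Decentralized learning over unreliable links.** Learning over wireless device-to-device networks has been analyzed with scheduled transmissions [18] and with asynchronous ones [1]. Exact convergence over time-varying row-stochastic graphs was obtained in [19]. These works bound the optimization error for a given communication pattern or access method. We ask which throughputs an unscheduled network can sustain at all.

**Scheduled aggregation under interference.** Moscibroda and Wattenhofer [2] showed that every planar network can be connected in $O(\log^4N)$ synchronized slots. The bound was improved to $O(\log^2N)$ in [3] and to $O(\log N)$ in [4]. The closest work to ours is by Halldórsson and Tonoyan [5], who obtain aggregation time $O(\log^*\Delta)$, where $\Delta$ is the ratio of the largest to the smallest distance. All these schemes need common slots. If the power is uniform, or a fixed power of the link length, some placements need time $\Omega(N)$ even with a schedule [2, 4, 5].

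**Random access in space.** Spatial ALOHA has been studied extensively for Poisson networks [9]. For arbitrary placements, powers that invert the path loss, in the spirit of [13], give autonomous aggregation in time $O(\log\Delta)$, and $\log\Delta$ can exceed $N$. Distributed contention resolution is analyzed in [10], and lower bounds appear in [11, 12]. Those bounds concern the time until each of a prescribed set of links has succeeded once. Ours concern sustained throughput, with a free choice of links and powers.

**Borrowed tools.** We use doubling measures [15, 16] and the classical rule of merging by size. Merging components to limit interference appears in [14]. The nested guard zones of Section 3.1 follow the conflict graphs of [6], and Proposition A.5 is Kesselheim's power-control argument [7] applied at low SINR. To our knowledge, the ladders, the density-dependent powers, the relocation of link endpoints and the converse arguments are new.

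## 2 System Model

We consider a set $\mathcal U$ of $N\ge2$ clients at distinct points of the plane, whose goal is to minimize
$$F(\mathbf x)=\frac1N\sum_{i\in\mathcal U}F_i(\mathbf x).$$
One step of minibatch SGD requires the sum of the $N$ local updates at one client, called the *hub*, followed by the return of this sum to all clients.

### 2.1 Communication system

Fix a path-loss exponent $\alpha>2$ and a noise power $z^2>0$, and write $d(i,j)$ for the distance between two clients. At a given instant and in a given band, the *action* of client $i$ consists of a power $P_i\ge0$ and an addressee $J_i\ne i$. As in [2–5], powers are not capped. The signal and the interference on the link from $i$ to $j$ are
$$S_{ij}=P_i\,d(i,j)^{-\alpha},\qquad I_{ij}=z^2+\sum_{n\ne i}S_{nj}.$$
A client cannot listen in a band in which it transmits. We express this by $S_{jj}=\infty$ if $P_j>0$, and $S_{jj}=0$ otherwise.

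**Assumption 1** (Link law). *The goodput $q_{ij}\in[0,1]$ is a measurable function of the powers. It vanishes if $P_i=0$. Otherwise, for a constant $\beta\ge1$,*
$$1-\beta\,\frac{I_{ij}}{S_{ij}}\ \le\ q_{ij}\ \le\ \beta\,\frac{S_{ij}}{I_{ij}}.\tag{1}$$

For any decoding threshold $\beta_0>0$, the assumption covers three standard laws:

- the threshold law $q_{ij}=\mathbf 1\{S_{ij}\ge\beta_0I_{ij}\}$;
- the same threshold under Rayleigh fading, $q_{ij}=\exp(-\beta_0z^2/S_{ij})\prod_{n\ne i}(1+\beta_0S_{nj}/S_{ij})^{-1}$;
- rate adaptation up to a peak rate, $q_{ij}=\min\{1,\ln(1+S_{ij}/I_{ij})/\ln(1+\beta_0)\}$.

Up to propagation delay, the transmission deadline of [1] is a threshold of the second kind.

### 2.2 Absence of a common clock

**Definition 1** (Autonomous scheme). *An autonomous scheme with $K$ bands consists of bandwidth fractions $\pi_1,\dots,\pi_K\ge0$ with sum one and, in each band, random actions $(P_i,J_i)$ that are independent across clients. Its throughput from $i$ to $j$ is*
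$$c_{ij}=\sum_{b=1}^K\pi_b\,\mathbb E_b\big[\mathbf 1\{J_i=j\}\,q_{ij}\big],$$
*where $\mathbb E_b$ refers to band $b$.*

Definition 1 describes one instant of any system in which the clients follow independent stationary processes. Poisson clocks, ALOHA, and periodic patterns with independent uniform offsets are examples. The laws of the actions may depend arbitrarily on the placement. Carrier sensing, backoff and beacons create dependence between clients and lie outside the definition.

### 2.3 Aggregation time

**Definition 2** (Aggregation time). *The rate of a scheme is*
$$R=\max_{\text{hub}}\ \min_{\emptyset\ne A\not\ni\text{hub}}\ \sum_{i\in A,\ j\notin A}c_{ij},\tag{2}$$
*and its aggregation time is $1/R$. We denote by $T_K(N)$ the supremum, over placements of at most $N$ clients, of the infimum of $1/R$ over autonomous schemes with $K$ bands.*

To interpret (2), let the updates be long vectors of fixed-length words. The sum depends on each of them, so a full vector's worth of data must leave every set $A$ that avoids the hub. Conversely, by Edmonds' theorem [17], if every such set has outgoing capacity at least $R$, then spanning trees directed toward the hub can be packed fractionally with total weight $R$. One splits the coordinates among the trees and pipelines erasure-coded partial sums. Thus $1/R$ is the time per aggregation for large models, in units of one transfer over an isolated link.

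For broadcast operation on one band, under the threshold or Rayleigh law, we replace the sum in (2) by the expected number of clients of $A$ whose packet is decoded by *at least one* client outside $A$. This quantity bounds the information that leaves $A$ under any coding of packet contents. We write $T^\circ(N)$ for the corresponding worst-case time. Clearly $T^\circ(N)\le T_1(N)$.

## 3 Proposed Autonomous Aggregation

Both schemes address the same question: *which fixed links and powers let every client ignore what the others are doing?* They are configured once from the positions. Afterwards, each client redraws its action at the ticks of its own Poisson clock.

**Notations.** We write $\log x=\max\{1,\log_2x\}$, $\log^{(0)}x=x$ and $\log^{(n+1)}x=\log\log^{(n)}x$. The least $n$ with $\log^{(n)}x=1$ is $\log^*x$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and the link law. Distances are scaled to be at least one, and $B(y,r)=\{x\in\mathcal U:d(x,y)<r\}$. An integer scale $k$ is *occupied* at $y$ if some client, called a *witness*, is at distance in $[2^{k-1},2^k)$ from $y$. A link $e$ has sender $s_e$ and receiver $r_e$.

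By the theorem of Vol'berg and Konyagin [15], made algorithmic in [16], there is an absolute constant $\nu$ such that every finite planar set carries positive weights $\mu(y)$ with
$$\mu(y,2r)\le2^\nu\mu(y,r)\qquad(y\in\mathcal U,\ r>0),\tag{3}$$
where $\mu(y,r)$ is the total weight of $B(y,r)$. We fix such weights.

**Algorithm 1: Ladder scheme for one band.**

1. *Merge.* Put $\mathcal U_0=\mathcal U$ and give each client size 1. In round $k=1,2,\dots$, scan $\mathcal U_{k-1}$ by non-increasing size. Keep a client if no client kept earlier in the scan is at distance less than $2^k$. Otherwise attach it to such a client, its *parent*. The kept clients form $\mathcal U_k$. At the end of the round, each adds to its size the sizes of the clients just attached to it. Let $\kappa(a)$ be the round in which $a$ is attached. The last survivor is the hub and has $\kappa=\infty$.
2. *Choose relays.* For each client $a$ and each $k\le\kappa(a)-3$, define $v(a,k)$ as follows. If $k\le0$, let $v(a,k)=a$. If $k\ge1$ is not occupied at $a$, let $v(a,k)=v(a,k-1)$. Otherwise take a witness $x$, and let $v(a,k)$ be a client of largest weight in $B(x,2^{k-2})$.
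3. *Create links.* For each occupied $k\le\kappa(a)-3$, create a *ladder link* from $v(a,k)$ to $v(a,k-1)$. For $k=\kappa(a)<\infty$, create an *exit link* from $a$ to $v(\mathrm{parent}(a),k-2)$. In both cases the link $e$ has center $a_e=a$, scale $\ell_e=2^k$ and mass $w_e=\mu(a,2^k)$. Discard loops.
4. *Set powers.* With $Z$ large, let
$$P_e=Z\,\ell_e^\alpha\,w_e^{-\theta},\qquad\theta=\min\Big\{\frac1{\log N},\frac{\alpha-2}{2\nu}\Big\}.\tag{4}$$
5. *Run.* Each client selects at most one of its outgoing links, each with probability $p=c/\log N$, and is otherwise silent.

The exponent $\theta$ balances two effects. Because it is positive, the interference from coarser scales decays geometrically. Because $N^\theta\le2$, the links at finer scales around a relay are only a constant factor stronger than the link that the relay receives.

### 3.1 Bandwidth Allocation

With several bands, links that would disturb each other most can be separated. The second scheme has a parameter $1\le m\le\log^*N$ and uses an absolute constant $Q$, fixed in Proposition A.3.

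**Algorithm 2: Guard-zone scheme for $m+K_0$ bands.**

1. *Order.* Take a Euclidean minimum spanning tree, and order its edges by non-increasing length $\ell_e$. Write $e<f$ if $e$ comes earlier, and put $L_e=2\ell_e$.
2. *Relocate.* In this order, replace each end $u$ of each edge $e$ by a *port* $y$, located at a client, with a *private radius* $\rho(y)$. List in decreasing order the scales $k$ occupied at $u$ with $2^k\le\ell_e/4$. If there are fewer than $3Q$, take $y=u$ and $\rho(y)=0$. Otherwise choose witnesses for the 3rd, 6th, …, $3Q$-th scales. Take for $y$ one of these witnesses, of scale $k$, such that $B(y,2^{k-2})$ contains no earlier port, and put $\rho(y)=2^{k-2}$. Orient the resulting links toward a hub.
3. *Allocate bands.* Let $X_n=(\log^{(n-1)}N)^{\max\{1,\,2/(\alpha-2)\}}$, and let $d(e,f)$ be the least distance between ports of $e$ and $f$. A link $f$ *conflicts* with $e<f$ if $d(e,f)\le L_f$, or if some port $y$ of $e$ and some $1\le n\le m$ satisfy
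$$\rho(y)>2X_nL_f\quad\text{and}\quad d(y,s_f)\le X_nL_f.\tag{5}$$
Assign bands of equal width greedily, so that conflicting links get different bands.
4. *Run.* In each band, use the powers of Proposition A.5, multiplied by a large common factor. Each sender transmits with probability $c/\log^{(m)}N$.

The relocation ensures that each guard radius $X_n$ costs only one band.

### 3.2 Unification

To return the sum, the hub broadcasts during a random half of the time, at a power that dominates all others. This at most halves the rate. In both schemes every other client is silent with probability at least $3/4$, so it receives the hub's erasure-coded stream at a constant rate. A complete unification step therefore takes time $O(1/R)$ and remains autonomous.

## 4 Aggregation Time Analysis

In Algorithm 1, call a link $f$ *near* a client $y$ if $d(s_f,y)<\ell_f/8$. Such a link may destroy any reception at $y$. Merging by size ensures that there are few of them.

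**Lemma 1** (Few near links). *At most $5(1+3\log N)$ links are near any client $y$.*

*Proof.* The set $\mathcal U_k$ is $2^k$-separated. Following parents from $y$ gives a representative of $y$ in $\mathcal U_k$, at distance less than $2^{k+1}$ from $y$. For $k\le0$ the representative is $y$ itself. Each change of representative at least doubles its size, so there are at most $\log N$ changes.

Call $a$ *close* if $d(a,y)<2^{\kappa(a)-2}$. Let $a$ be close, with $\kappa(a)=k<\infty$. By the separation of $\mathcal U_{k-1}$, no other close client has the same value of $\kappa$. Suppose that the representative of $y$ changes in none of the rounds $k-2,k-1,k$. Then it belongs to $\mathcal U_k$ and is at distance less than $2^{k-2}+2^{k-2}$ from $a$. By separation it equals $a$, although $a\notin\mathcal U_k$. Hence there are at most $1+3\log N$ close clients, counting the hub.

If the exit link of $a$ is near $y$, then $a$ is close. The sender of a ladder link with center $a$ and scale $2^k$ is at distance between $2^{k-2}$ and $\frac54 2^k$ from $a$. If this link is near $y$, then
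$$2^{k-3}<d(a,y)<2^{k+1}\le2^{\kappa(a)-2}.$$
So $a$ is close, and $k$ takes at most four values. ∎

We can now state the results.

**Theorem 1** (Price of autonomy). *Under Assumption 1, for all $N\ge2$,*
$$c\log N\ \le\ T_1(N)\ \le\ C\log N.$$
*Algorithm 1 attains the upper bound on every placement. The lower bound holds on a collinear placement with $\Delta\le N^2$.*

**Theorem 2** (One logarithm per band). *Under Assumption 1, there is an absolute constant $K_0$ such that, for all $N\ge2$,*
$$T_K(N)\ge c\log^{(K)}N\quad(K\ge1),\qquad T_K(N)\le CK\log^{(K-K_0)}N\quad(K>K_0).$$
*The constants $c,C$ do not depend on $K$.*

**Theorem 3** (Broadcast operation). *Under the threshold or Rayleigh law, for all $N\ge2$,*
$$c\,\frac{\log N}{\log\log N}\ \le\ T^\circ(N)\ \le\ C\log N.$$

**Remark.** The placements in our lower bounds have $\log^*\Delta\le\log^*N+O(1)$, so the synchronized scheme of [5] serves them in time $O(\log^*N)$. The loss is therefore caused by autonomy. Inverting Theorem 2 shows that the number of bands needed for a target time $T$, with $C(\log^*N)^2\le T\le N$, is $\log^*N-\log^*T$ up to an additive constant.

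**Remark.** The schemes deliver exact sums, so they reproduce minibatch SGD. Suppose that $F$ is $L$-smooth and that each client averages $B$ independent unbiased gradients of variance at most $\sigma^2$. Up to rounding, the usual descent inequality with step size $1/L$ gives
$$\min_{t<n}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{2L(F(\mathbf x_0)-\inf F)}n+\frac{\sigma^2}{NB},$$
with no assumption on data heterogeneity. For large models, each iteration uses air time $O(\log N)$ on one band and $O(\log\log N)$ on $K_0+2$ bands.

**Remark.** The converse of Theorem 1 considers the group of clients whose outgoing signal is weakest. Independence prevents the other groups from falling silent together, so every possible receiver of this group collects interference from $\log N$ scales (Lemmas A.1 and A.2). With several bands, the group can escape only if its band is vacated in a region of logarithmic depth (Lemma A.3). That region has one band fewer, which gives the iterated logarithm. Complete proofs are in Appendix A.

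## 5 Concluding Remarks and Future Directions

We have determined the worst-case cost of aggregating models without a transmission schedule. It is logarithmic in the number of clients, broadcast reception barely reduces it, and a static division of the spectrum removes it one logarithm at a time. Several questions remain open.

- **Remaining gaps.** Theorem 3 leaves a factor $\log\log N$. Theorem 2 leaves the shift $K_0$ and the factor $K$, and in particular does not determine $T_2(N)$.
- **Setup and mobility.** The schemes use the positions once and assume uncapped powers. Peak-power limits and moving clients require new constructions.
- **Stronger receivers.** The converses treat interference as noise. They do not cover interference cancellation or over-the-air computation.
- **Short updates.** Aggregation time measures throughput. For heavily compressed updates, the latency of the ladders also matters.

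# APPENDICES

## A Proofs

### A.1 Preliminaries

We use two properties of a Euclidean minimum spanning tree. First, the tree path between two clients has no edge longer than their distance. Second, a disc of radius $r/4$ contains at most nine points incident to edges of length at least $r$ [4, Lemma 5]. Degrees are at most six, so there is an absolute constant $C_0$ such that
$$\text{a disc of radius }9r\text{ contains at most }C_0\text{ ends of edges of length at least }r.\tag{A.1}$$

We also use the Chernoff bound: a sum $Y$ of independent $[0,1]$-valued variables satisfies $\Pr[Y<\mathbb EY/2]\le\exp(-\mathbb EY/8)$.

### A.2 Propositions

The propositions establish the upper bounds. The first two concern Algorithm 1.

**Proposition A.1** (Growth along occupied scales). *For every client $y$ and $0<\theta\le1$,*
$$\sum_{j\text{ occupied at }y}\Big(\frac{\mu(y)}{\mu(y,2^j)}\Big)^\theta\le\frac C\theta.$$

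*Proof.* Let $x$ be a witness for $j$. The ball $B(x,2^{j-2})$ is disjoint from $B(y,2^{j-2})$ and lies in $B(y,2^{j+1})$. By (3), its weight is at least $8^{-\nu}\mu(x,2^{j+1})\ge8^{-\nu}\mu(y,2^{j-2})$. Hence
$$\mu(y,2^{j+1})\ge(1+8^{-\nu})\,\mu(y,2^{j-2}).$$
If $j_1<j_2<\cdots$ are the occupied scales, it follows that $\mu(y,2^{j_n})\ge\mu(y)(1+8^{-\nu})^{\lfloor(n-1)/3\rfloor}$. Summing the geometric series gives the claim. ∎

**Proposition A.2** (Interference load). *In Algorithm 1, let $S_f(y)=P_f\,d(s_f,y)^{-\alpha}$. Every link $e$ satisfies*
$$\sum_f\min\Big\{1,\ \beta\,\frac{S_f(r_e)}{S_e(r_e)}\Big\}\le C\log N.$$

*Proof.* If $k$ is occupied at $a$ with witness $x$, the relay $v(a,k)$ has weight at least $\mu(x,2^{k-2})/N$. Since $B(a,2^k)\subseteq B(x,2^{k+1})$, inequality (3) gives
$$\mu(v(a,k))\ge8^{-\nu}\mu(a,2^k)/N,\qquad d(a,v(a,k))<\tfrac54\,2^k.$$
Both bounds extend to unoccupied scales, where neither the relay nor the ball changes. For an exit link we also have $B(a,2^k)\subseteq B(\mathrm{parent}(a),2^{k+1})$. Consequently, both ends of every link $e$ are within $2\ell_e$ of $a_e$, and $\mu(r_e)\ge c\,w_e/N$.

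Fix $e$ and put $y=r_e$. As $N^\theta\le2$, we obtain from (4)
$$S_e(y)\ge4^{-\alpha}Zw_e^{-\theta}\ge cZ\mu(y)^{-\theta}.\tag{A.2}$$

By Lemma 1, the links near $y$ contribute $O(\log N)$. Group the other links $f$ according to $\ell_f=2^k$ and $d(s_f,y)\in[2^{j-1},2^j)$. The scale $j$ is occupied at $y$, and $k\le j+2$.

The centers of the links in one group are distinct points of $\mathcal U_{k-1}$ within $9\cdot2^j$ of $y$. The group therefore has at most $C4^{j-k}$ links. For each of them $B(y,2^j)\subseteq B(a_f,2^{j+4})$, so $w_f\ge2^{-\nu(j+4-k)}\mu(y,2^j)$. By (A.2), the group contributes at most
$$C\,2^{-(\alpha-2-\theta\nu)(j-k)}\Big(\frac{\mu(y)}{\mu(y,2^j)}\Big)^\theta.$$
Since $\theta\nu\le(\alpha-2)/2$, the first factor has a bounded sum over $k\le j+2$. By Proposition A.1, the sum over $j$ is at most $C/\theta\le C\log N$. ∎

The remaining propositions concern Algorithm 2.

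**Proposition A.3** (Ports). *With $Q=C_0+2$, the relocation step is always possible, and:*

*(i) a disc of radius $r$ contains at most $C_0+1$ ports of edges with $\ell_e\ge r$;*

*(ii) at a port $y$ of $e$, at most $C$ scales $j$ with $\rho(y)\le2^j\le\ell_e$ are occupied;*

*(iii) the links form a spanning tree, and $0<d(s_e,r_e)\le L_e$;*

*(iv) the greedy allocation uses at most $m+K_0$ bands, for an absolute constant $K_0$.*

*Proof.* A port $y$ that replaces $u$ satisfies $d(u,y)\le\min\{4\rho(y),\ell_e/4\}$, and no earlier port is at distance less than $\rho(y)$ from it.

(i) Consider the ports in the disc at any stage of the construction. All but the earliest have $\rho\le2r$, so the ends that they replace lie within $9r$ of the center. Now apply (A.1).

When an end $u$ of $e$ is processed, the $Q$ candidate balls lie in disjoint annuli inside $B(u,\ell_e)$. By (i), this ball contains at most $C_0+1$ earlier ports. One candidate ball is therefore free.

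(ii) If $\rho(y)=0$, this holds by construction. Otherwise, let $j$ be occupied at $y$, with $16\rho(y)\le2^j\le\ell_e$. Then one of $j-1,j,j+1$ is occupied at $u$. That scale exceeds the one chosen for $y$ and is at most $\log_2(2\ell_e)$. At most $3Q+3$ scales occupied at $u$ have these properties.

(iii) The length of a link lies in $[\ell_e/2,3\ell_e/2]$. We show by induction on $\ell_e$ that the new links connect the two original ends of $e$. Each end is at distance less than $\ell_e$ from its port, so the tree path between them has only shorter edges. The induction hypothesis connects each end to its port, and the new link joins the two ports. The $N-1$ links thus form a connected graph.

(iv) By (i), only $O(1)$ links $e<f$ have $d(e,f)\le L_f$. For each $n$, at most one port satisfies (5). Indeed, two such ports would be within $2X_nL_f$ of each other, which is less than the private radius of the later one. ∎

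**Proposition A.4** (Influence within a band). *For every link $e$, the later links $f$ in its band satisfy*
$$\sum_{f>e}\Big(\frac{L_f}{d(e,f)}\Big)^\alpha\le C\log^{(m)}N.$$

*Proof.* Fix a port $y$ of $e$ and write $d_f=d(y,s_f)$. Since $d(e,f)>L_f$, we have $d_f>L_f$ and $d(y,r_f)\ge d_f/2$. It suffices to bound $\sum_f(L_f/d_f)^\alpha$.

Say that $f$ has *class* $i$ if $L_f\in[2^i,2^{i+1})$. By Proposition A.3(i), at most $C4^{j-i}$ of our links of class $i$ have $d_f<2^j$. Summing geometric series gives two estimates.

- (a) For $X\ge1$, the links of one class with $d_f\ge XL_f$ contribute at most $CX^{2-\alpha}$.
- (b) The links of all classes with $d_f\in[2^{j-1},2^j)$ contribute at most $C\min\{1,L_e/2^j\}^{\alpha-2}$.

By (b) and Proposition A.3(ii), the links with $d_f\ge\rho(y)$ contribute $O(1)$. For the others, put $x_f=\rho(y)/(2L_f)>1/2$. As (5) fails, $x_f>X_n$ implies $d_f>X_nL_f$ for every $n\le m$. We distinguish three ranges.

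- The links with $x_f>X_1$ contribute at most $NX_1^{-\alpha}\le1$.
- For $1\le n<m$, the links with $X_{n+1}<x_f\le X_n$ fall into $O(\log^{(n)}N)$ classes. By (a), they contribute at most $CX_{n+1}^{2-\alpha}\log^{(n)}N\le C/\log^{(n)}N$. Since $m\le\log^*N$, these terms have a bounded sum.
- The links with $x_f\le X_m$ fall into $O(\log^{(m)}N)$ classes, and each class contributes $O(1)$ by (a). ∎

**Proposition A.5** (Powers, after [7]). *Consider ordered links with $0<d(s_f,r_f)\le L_f$ and with $d(e,f)\ge L_f$ for $e<f$. Suppose that $\sum_{f>e}(L_f/d(e,f))^\alpha\le\tau$ for all $e$, where $\tau\ge1$. Then there are positive powers such that, when all links transmit, the power received from the other links is at most $C\tau$ times the signal at every receiver.*

*Proof.* Put $\varepsilon=1/(4\cdot3^\alpha\tau)$, and define recursively
$$V_e=1+\sum_{g<e}P_g\,d(s_g,r_e)^{-\alpha},\qquad P_e=\varepsilon L_e^\alpha V_e.$$
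The signal of $e$ satisfies $S_e\ge\varepsilon V_e$. Let $V'_e=\sum_{f>e}P_f\,d(s_f,r_e)^{-\alpha}$.

For $f>\max\{e,g\}$, the triangle inequality gives $d(s_g,r_e)\le3\max\{d(s_g,r_f),d(s_f,r_e)\}$. Hence
$$\frac1{d(s_g,r_f)^\alpha\,d(s_f,r_e)^\alpha}\le\frac{3^\alpha}{d(s_g,r_e)^\alpha}\Big(\frac1{d(g,f)^\alpha}+\frac1{d(e,f)^\alpha}\Big).$$
Substitute the definition of $P_f$ into $V'_e$, and sum over $f$ first. This yields
$$V'_e\le\varepsilon\tau+2\cdot3^\alpha\varepsilon\tau\sum_gP_g\,d(s_g,r_e)^{-\alpha}\le\tfrac12(V_e+S_e+V'_e).$$
Therefore $V_e+V'_e\le2V_e+S_e\le(2/\varepsilon+1)S_e$. ∎

### A.3 Lemmas

The lemmas establish the lower bounds of Theorems 1 and 2.

**The placement.** Let $h=\lfloor\log_2N\rfloor$ and
$$\mathcal U=\Big\{\sum_{j=1}^h\epsilon_j3^j:\ \epsilon_j\in\{0,1\}\Big\}.$$
A *cluster of height $j$* is a set of $2^j$ clients that share the digits $\epsilon_{j+1},\dots,\epsilon_h$. The clusters form a binary tree. If the smallest cluster containing two distinct clients $i,n$ has height $j$, then $3^j/2\le d(i,n)\le3^{j+1}/2$. In that case put $\gamma(i,n)=\Gamma^{-j}$, where $\Gamma=3^\alpha$. With $\beta_1=\Gamma\beta$, inequality (1) gives
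$$q_{iy}\le\frac{\beta_1P_i\gamma(i,y)}{\sum_{n\ne i,y}P_n\gamma(n,y)}\qquad(P_i>0).\tag{A.3}$$

Let $A$ be a cluster and $y\notin A$. Then $\gamma(\cdot,y)$ is constant on $A$, so every $i\in A$ satisfies
$$q_{iy}\le u_i:=\min\Big\{1,\frac{\beta_1P_i}{\sum_{n\in A\setminus\{i\}}P_n}\Big\},\qquad\sum_{i\in A}u_i\le C_1:=1+2\beta_1.\tag{A.4}$$
Here $u_i=0$ for silent clients. The second bound holds because, for all senders but a strongest one, the denominator is at least half of the total power of $A$.

**Colors and windows.** Fix an autonomous scheme with $K$ bands and rate $R>0$, together with its hub. The cut around a single client shows that $R\le1$. Every cluster that avoids the hub has expected outgoing goodput at least $R$ in some band. *Color* the cluster with one such band.

A *window* $(W,H)$ consists of the clusters at depths $1,\dots,H$ below a cluster $W$ that avoids the hub and has height at least $H$. A cluster $A$ of the window is *inner* if, in the band of its color, its expected goodput to $W\setminus A$ is at least $R/2$. Applying (A.4) to $W$ gives:
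$$\text{among disjoint clusters of one color, at most }2C_1/R\text{ are not inner.}\tag{A.5}$$

For $y\in W$ and $1\le n\le H$, let $D_n(y)$ be the cluster of depth $n$ whose sibling contains $y$. These clusters are disjoint. A cluster at depth $t\ge0$ below some $D_n(y)$ has *offset* $t$ from $y$. Finally, set
$$C_2=1+\sum_{t\ge0}\Gamma^{t+1}\exp(-2^t),\qquad\delta=\frac1{4\beta_1C_2}.$$

**Lemma A.1** (The weakest cluster). *Suppose that a window $(W,H)$ has an inner cluster of color $b$. Then there are an inner cluster $A^*$ of color $b$ and a level $\omega>0$ with the following properties. For $y\in W\setminus A^*$, let $I(y)=\sum_{n\notin A^*\cup\{y\}}P_n\gamma(n,y)$ in band $b$.*

*(i) If $M$ disjoint inner clusters of color $b$, all disjoint from $A^*$, have offset at most $t$ from $y$, then*
$$\Pr\big[I(y)<\omega\,\Gamma^{-t}\,\delta RM/2\big]\le\exp(-\delta RM/8).$$

*(ii) There is no $\eta>0$ such that every $y\in W\setminus A^*$ satisfies both*
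$$\Pr[I(y)<\eta]<\frac R{4C_1}\qquad\text{and}\qquad\mathbb E\Big[\frac\omega{I(y)}\,;\ I(y)\ge\eta\Big]\le C_2.$$

*Proof.* For an inner cluster $A$ of color $b$ and height $j$, put $x_i^A=P_i\Gamma^{-(j+1)}$ and
$$\Phi_A(\omega)=\mathbb E\sum_{i\in A}\min\{1,x_i^A/\omega\}.$$
This function is continuous and non-increasing. It tends to $0$ at infinity, and to $\sum_{i\in A}\Pr[P_i>0]\ge R$ at zero. Choose $\omega_A$ with $\Phi_A(\omega_A)=\delta R$. Let $A^*$ minimize $\omega_A$, and put $\omega=\omega_{A^*}$. Then $\Phi_A(\omega)\ge\delta R$ for every such $A$, with equality for $A^*$.

(i) A cluster $A$ of offset at most $t$ contributes at least $\Gamma^{-t}\sum_{i\in A}x_i^A$ to $I(y)$. Thus $I(y)\ge\omega\Gamma^{-t}Y$, where $Y$ is the sum of $\min\{1,x_i^A/\omega\}$ over the clients of the $M$ clusters. The terms are independent and $\mathbb EY\ge\delta RM$. Apply the Chernoff bound.

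(ii) Suppose that such an $\eta$ exists. Let $i\in A^*$ address $y\in W\setminus A^*$. Since $P_i\gamma(i,y)\le x_i^{A^*}$, inequalities (A.3) and (A.4) give
$$q_{iy}\le u_i\,\mathbf 1\{I(y)<\eta\}+\min\Big\{1,\frac{\beta_1x_i^{A^*}}{I(y)}\Big\}\mathbf 1\{I(y)\ge\eta\}.$$
Condition on the actions of the clients of $A^*$. The variables $I(y)$ are independent of these actions. The conditional mean of the last term is therefore at most
$$\min\{1,\beta_1C_2x_i^{A^*}/\omega\}\le\beta_1C_2\min\{1,x_i^{A^*}/\omega\}.$$
Summing over $i$ and taking expectations, the goodput from $A^*$ to $W\setminus A^*$ is less than
$$C_1\cdot\frac R{4C_1}+\beta_1C_2\,\delta R=\frac R2.$$
This contradicts the fact that $A^*$ is inner. ∎

**Lemma A.2** (One color is not enough). *Let $H_1=\lceil\max\{32/\delta,\ 4+8C_1\}/R\rceil$. Every window of depth $H_1$ contains at least two colors.*

*Proof.* Suppose that a window of depth $H=H_1$ has a single color. By (A.5) it has an inner cluster, so Lemma A.1 applies.

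Fix $y\in W\setminus A^*$ and an integer $0\le t\le H/2$. The cluster $A^*$ lies in exactly one $D_n(y)$. Below the other $D_n(y)$, the window has at least $(H/2-1)2^t$ disjoint clusters of offset $t$. By (A.5), at least $2^tH/4$ of them are inner. Since $\delta RH\ge32$, Lemma A.1(i) gives
$$\Pr[I(y)<\omega\Gamma^{-t}]\le\exp(-2^t).$$

Take $\eta=\omega\Gamma^{-\lfloor H/2\rfloor}$. Splitting the range of $I(y)$ at the points $\omega\Gamma^{-t}$ gives $\mathbb E[\omega/I(y);I(y)\ge\eta]\le C_2$. Moreover,
$$\Pr[I(y)<\eta]\le\exp(-2^{\lfloor H/2\rfloor})\le\frac1H<\frac R{4C_1}.$$
This contradicts Lemma A.1(ii). ∎

**Lemma A.3** (Every color is absent somewhere). *There is an integer constant $C_3\ge1$ with the following property. Let $H'\ge H_1$ and $H=2^{C_3H'}$. For every color $b$, every window of depth $H$ contains a window of depth $H'$ in which $b$ does not occur.*

*Proof.* Put $M=\lceil32C_1\Gamma^{H'}/(\delta R^2)\rceil$. Since $1/R\le H'$, we can fix $C_3$ so that
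$$H-H'-1-2C_1/R\ge M.$$
Suppose that $b$ occurs in every subwindow of depth $H'$. For each $y\in W$ and each $n\le H-H'$, the window $(D_n(y),H')$ then supplies a cluster of color $b$ with offset at most $H'$. By (A.5), some of these clusters are inner, so Lemma A.1 applies.

For $y\in W\setminus A^*$, discard the clusters that are not inner, as well as the one taken from the $D_n(y)$ that contains $A^*$. At least $M$ clusters remain. As $\delta RM/2\ge\Gamma^{H'}$, Lemma A.1(i) gives
$$\Pr[I(y)<\omega]\le\exp(-4C_1/R)<\frac R{4C_1}.$$
This contradicts Lemma A.1(ii) with $\eta=\omega$. ∎

### A.4 Proof of Theorems 1 and 2

**Lower bounds.** Define $H_{n+1}=2^{C_3H_n}$. We claim that every window of depth $H_n$ has at least $n+1$ colors. For $n=1$ this is Lemma A.2. In a window of depth $H_{n+1}$, choose a color that occurs. By Lemma A.3 some subwindow of depth $H_n$ avoids it, and by induction that subwindow has $n+1$ other colors. This proves the claim.

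There are only $K$ colors, and the half of $\mathcal U$ that avoids the hub has height $h-1$. Hence $h\le H_K$. The numbers $G_n=2C_3H_n$ satisfy $\log G_{n+1}\le G_n$ and $\log N\le h+1\le G_K$. Therefore
$$\log^{(K)}N\le G_1\le C/R.$$
This is the lower bound of Theorem 2. The case $K=1$ is that of Theorem 1, and $\Delta\le3^h\le N^2$.

**Upper bound for one band.** Let $\Lambda=C\log N$ dominate the bounds of Lemma 1 and Proposition A.2, and take $p=1/(4\Lambda)$. Every link is near its own sender, so each client transmits with probability at most $1/4$. Choose $Z$ so large that $\beta z^2\le S_e(r_e)/4$ for all links.

By (1) and $q_{ij}\ge0$,
$$q_{ij}\ge1-\frac{\beta z^2}{S_{ij}}-\sum_{n\ne i}\min\Big\{1,\frac{\beta S_{nj}}{S_{ij}}\Big\}.$$
Given that $s_e$ selects $e$, each link of another client is active with probability $p$. The expected goodput of $e$ is then at least $1-\frac14-p\Lambda=\frac12$. So every link has throughput at least $p/2$.

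Each client other than the hub reaches its parent through its exit link and the parent's ladder. Every nonempty set that avoids the hub therefore has an outgoing link, and $R\ge p/2\ge c/\log N$.

**Upper bound for several bands.** Run Algorithm 2 with $m=\min\{K-K_0,\log^*N\}$. By Proposition A.3, its links form a spanning tree and use at most $K$ bands. By Propositions A.4 and A.5, when all links of a band transmit, the power from the other links is at most $C\log^{(m)}N$ times the signal.

Scale the powers so that the noise term in (1) is at most $1/4$. With access probability $p=c/\log^{(m)}N$ and $c$ small, (1) shows that an active link has expected goodput at least $1/2$. Hence $R\ge p/(2K)$. Finally, $\log^{(m)}N=\log^{(K-K_0)}N$. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, we may assume that $N=2^h$ is large. Put $Z=N^4$, $\ell_1=2$ and $\ell_{j+1}=200Z^2\ell_j^3$, and place the clients at the points $\sum_{j=1}^h\epsilon_j\ell_j$ with $\epsilon_j\in\{0,1\}$. Define clusters as before. Two clients whose smallest common cluster has height $j$ are at distance in $[\ell_j/2,2\ell_j]$.

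Consider an autonomous scheme with broadcast rate $R$. We may assume that $R\ge1/h$, since otherwise there is nothing to prove.

**Step 1: viable packets.** Let $\lambda=3\ln N$. The *background level* of a cluster $A$ is
$$b_A=\inf\Big\{b\ge0:\ \sum_{i\in A}\Pr[P_i>b]\le\lambda\Big\}.$$
It is monotone under inclusion, and $\sum_{i\in A}\Pr[P_i>b_A]\le\lambda$. If $b_A>0$, then also $\sum_{i\in A}\Pr[P_i\ge b_A]\ge\lambda$. Let $\mathcal G$ be the event that every cluster $A$ contains a client of power at least $b_A$. By independence, $\Pr[\mathcal G^c]\le2N\exp(-\lambda)=2N^{-2}$.

Call the packet of $i$ *viable at $y$* if $P_i>0$, the event $\mathcal G$ holds, and

- (a) $S_{ny}\le ZS_{iy}$ for every $n\ne i$, so that in particular $y$ is silent;
- (b) fewer than $M$ clients $n\ne i$ have $S_{ny}\ge4^{-\alpha}S_{iy}$.

Both link laws satisfy $q_{iy}\le3\prod_{n\ne i}(1+\beta_0S_{ny}/S_{iy})^{-1}$. We can thus choose an integer $M=O(\log N)$ such that $q_{iy}\le N^{-3}$ whenever (a) or (b) fails. Receptions that are not viable then contribute at most $3/N\le R/2$ to any cut. So every cluster that avoids the hub emits, on average, at least $R/2$ packets that are viable outside it.

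A client $n$ in a cluster $A$ of height $j\ge1$ is *loud for $A$* if $P_n>Z_jb_A$, where $Z_j=Z(3\ell_j)^\alpha$. For $i,n\in A$ and $y\ne i$, we have $d(n,y)\le3\ell_j\,d(i,y)$. By (a):
$$\text{if a client is loud for }A\text{, no packet from }A\text{ of power at most }b_A\text{ is viable anywhere.}\tag{A.6}$$

**Step 2: some cluster must be loud.** Let $t$ be the least integer with $2^t\ge8h\max\{M,\lambda\}$, so that $t=O(\log\log N)$. Let $W$ be a cluster that avoids the hub and has height greater than $t$. We claim that some cluster $A$ at depth between $1$ and $t$ below $W$ emits, on average, at least $R/4$ packets that are loud for $A$ and viable outside $A$.

Suppose not. Then each of these clusters emits on average more than $R/4$ packets that are viable outside it and not loud for it. Call these its *quiet* packets.

Let $A,B$ be siblings of height $j$ among these clusters. With positive probability, some $i\in B$ sends a quiet packet that is viable at some $y\notin B$. On $\mathcal G$, a client $n\in A$ has $P_n\ge b_A$, and $d(n,y)\le4d(i,y)$. Condition (a) gives the deterministic inequality
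$$b_A\le4^\alpha ZZ_jb_B.\tag{A.7}$$

Now take a quiet packet of a client $i$ in a cluster $D$ of depth $t$, and suppose that it is viable at $y\in W\setminus D$. Let $A\supseteq D$ and $B\ni y$ be siblings, of height $j$. By monotonicity and (A.7),
$$0<P_i\le Z_jb_A\le4^\alpha ZZ_j^2b_B.$$
On $\mathcal G$, some client of $B$ has power at least $b_B>0$. Condition (a) therefore gives $b_B(2\ell_j)^{-\alpha}\le ZP_i(\ell_{j+1}/2)^{-\alpha}$. Together these inequalities imply $\ell_{j+1}\le144Z^{4/\alpha}\ell_j^3$, which is false.

Hence the quiet packets of all $2^t$ clusters of depth $t$ are viable outside $W$. Their expected number exceeds $2^tR/4>M$. However, the distances from a point outside $W$ to the clients of $W$ differ by a factor of at most four. By (b), at most $M$ packets from $W$ are viable outside $W$ at any instant. This contradiction proves the claim.

**Step 3: loud packets accumulate.** Let $W_1$ be the half of the placement that avoids the hub. Given $W_n$, choose $A_n\subset W_n$ by Step 2. By averaging, choose a cluster $W_{n+1}$ at depth $t$ below $A_n$ with
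$$\sum_{i\in W_{n+1}}\Pr[P_i>b_{A_n}]\le2^{-t}\lambda\le R/8.$$
This can be done for $n^*=\lfloor(h-2)/(2t)\rfloor$ stages.

Let $E_{i,n}$ be the event that $i\in A_n$ is loud for $A_n$ and $P_i\le b_{A_{n-1}}$, where $b_{A_0}=\infty$. For fixed $i$, these events are disjoint. Put
$$\xi_n=\sum_i\Pr[E_{i,n}]\le\lambda,\qquad\Xi_n=\xi_1+\dots+\xi_n,\qquad\Xi_0=0.$$
On average, at least $R/4-R/8$ viable packets satisfy $E_{i,n}$. By (A.6), such a packet requires that no event $E_{i',n'}$ with $i'\ne i$ and $n'<n$ occurs. Independence gives
$$R/8\le\xi_n\exp(1-\Xi_{n-1}).$$

This inequality has two consequences. First, $\Xi_{n-1}\le1+\ln(8\lambda/R)=O(\log\log N)$ at every stage. Second, for each integer $u\ge0$, at most $1+8\exp(1-u)/R$ stages have $\Xi_{n-1}\in[u,u+1)$. Summing over $u$ yields
$$n^*\le C/R+O(\log\log N).$$
Since $n^*\ge c\log N/\log\log N$, we conclude that $1/R\ge c\log N/\log\log N$. ∎
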